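\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Ucal}{\mathcal U}
\newcommand{\Zcal}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Reliable checkpoint losses exist only for symmetric elliptic problems:
a converse to the Dirichlet principle}
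\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a symmetric elliptic problem, the sampled Ritz energy selects a near-best
member of a finite archive of neural approximations, with a number of samples
that does not depend on the fine structure of the coefficient. We prove that
symmetry is necessary for any loss to have this property. A loss is here an
arbitrary randomized procedure that scores one checkpoint at a time, knows that
checkpoint and the source completely, and reads the diffusion matrix at a
bounded number of adaptively chosen points. For every uniformly elliptic class
of matrices in dimension \(d\ge2\), losses attain a finite oracle factor if and
only if all matrices in the class have the same antisymmetric part. Otherwise,
every loss overlooks, with probability as close to one as desired, a checkpoint
that is better than all its competitors by any prescribed factor. This happens
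already for convection--diffusion with a smooth incompressible drift whose
stream function is arbitrarily small. Comparisons between checkpoints, in
contrast, always attain a finite factor with a number of samples logarithmic in
the size of the archive. The proof turns a failure of Galerkin
quasi-orthogonality into cycles of checkpoints that no score can order.
\end{abstract}

\noindent\textbf{Keywords:} Checkpoint selection; Neural PDE solvers;
Nonsymmetric elliptic problems; Loss design; Quasi-orthogonality; Laminates.

\section{Introduction}
\label{sec:introduction}

A neural solver for the Dirichlet problem \(-\dv(A\nabla u^\ast)=f\) produces
checkpoints \(u_1,\dots,u_N\), and one of them has to be returned. The errors
\[
E_k:=\|\nabla(u_k-u^\ast)\|_{L^2},
\qquad
E_\ast:=\min_kE_k,
\]
are unknown. The usual procedure is to compute a number \(\Lcal(u_k)\) for each
checkpoint and keep a minimizer \(u_s\). The least one can ask of it is an
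oracle inequality
\begin{equation}
E_s\le CE_\ast+\varepsilon
\label{eq:oracle}
\end{equation}
with some finite factor \(C\) and a prescribed tolerance \(\varepsilon\).

Bounja, Laayouni, Achchab and Sakat~\cite{Bounja} identified this step as an
ordering problem, separate from error estimation. For symmetric coercive
problems they showed that a conforming Riesz monitor finds the energy-best
member of a fixed archive once the auxiliary space is fine enough. They left
open what can be guaranteed for more general variational problems and losses.

When the bilinear form \(a\) is symmetric, the Ritz functional satisfies
\begin{equation}
J(u)-J(u^\ast)=\tfrac12a(u-u^\ast,u-u^\ast).
\label{eq:ritz}
\end{equation}
The unknown constant \(J(u^\ast)\) does not affect the order, and \(J(u)\) is
a single integral. Monte Carlo quadrature therefore gives \eqref{eq:oracle} at
a cost that is independent of the length scales of \(A\) and of the
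checkpoints. The question is whether any loss does the same without symmetry.

We show that none does. Let \(\Mcal\) be any uniformly elliptic set of matrices
in which the coefficient takes its values. We allow every randomized procedure
that scores one checkpoint from a bounded number of point values of \(A\). The
bound may be arbitrarily large, and the points may be adapted to the checkpoint
and to earlier values. Theorem~\ref{thm:characterization} states that
\[
\text{losses attain a finite factor in \eqref{eq:oracle}}
\quad\Longleftrightarrow\quad
A-A^\top\text{ is the same for all }A\in\Mcal .
\]
The condition on the right holds exactly when every problem in the class is
symmetric. If it fails, two materials and one known smooth source suffice to
defeat every loss, with probability as close to one as desired
(Theorem~\ref{thm:failure}).

The samples themselves contain enough information. Testing the residual of one
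checkpoint against its differences from the others gives \eqref{eq:oracle} for
every coercive problem, with \(O(\varepsilon^{-2}\log N)\) samples
(Proposition~\ref{prop:comparison}). What fails is the reduction of these
comparisons to one number per checkpoint.

The proof has three steps. First, for any two materials with different
antisymmetric parts, we construct a laminate and an enlargement of its Galerkin
space that changes the solution but leaves the effective matrix unchanged.
Second, we use such enlargements to build nested Galerkin solutions
\(\xi_0,\dots,\xi_{m-1}\) with
\[
\sum_{j=1}^{m-1}\|\xi_j-\xi_{j-1}\|^2\gg\|\xi_{m-1}-\xi_0\|^2 .
\]
Third, we run \(m\) copies of this sequence side by side, each one step ahead
of the previous one. Advancing all copies gains the left-hand side, while
resetting the finished copy loses only the right-hand side. The result is a
cycle of checkpoints in which each is much more accurate than its predecessor,
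for coefficients that the loss cannot tell from a common reference coefficient.
Scores cannot decrease all the way round a cycle.

It is classical that an operator is the derivative of a functional only if its
linearization is symmetric~\cite{Vainberg}. This does not exclude other
functionals: minimum principles for nonsymmetric problems can be recovered with
nonlocal operators or additional fields~\cite{Tonti,FannjiangPapanicolaou}.
Recent loss design follows these routes, through discrete dual
norms~\cite{Rojas} and variationally correct
residuals~\cite{BachmayrDahmenOster,CortesCastillo}, or replaces the missing
energy by a residual iteration~\cite{HintermuellerNing}. Our theorem assumes
nothing about the form of the loss.

The closest negative results are of two kinds. Langer~\cite{Langer} shows that
losses based on finitely many measurements of the trial function have nonunique
minimizers. The bad functions there are built from the sampling points, and the
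effect also occurs for symmetric problems. Here the archive is fixed before
sampling and the loss sees each checkpoint completely. Mou, Pananjady and
Wainwright~\cite{Mou} prove sharp lower bounds on the approximation factor for
sampled linear fixed-point equations on a subspace. Their factors are finite
and constrain all procedures alike. We know of no earlier result that separates
scoring from comparing for elliptic equations, or that characterizes the
problems admitting a reliable loss.

The displayed inequality above is a failure of the general quasi-orthogonality
used in adaptive finite element theory~\cite{Axioms}. Feischl~\cite{Feischl}
related that property to triangular factorization and proved a weakened form
under inf-sup stability. Our counterexample rests on the same phenomenon as the
unboundedness of triangular truncation~\cite{KwapienPelczynski}; the main work
is to produce it from two prescribed materials. Sequential laminates and their
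formulas are standard~\cite{Milton,Tartar}. A theorem of H\k{a}z\l{}a,
Holenstein and Mossel~\cite{HHM} is used only to raise the failure probability
towards one.

Section~\ref{sec:setting} defines losses, and Section~\ref{sec:positive} gives
the two positive results. Sections~\ref{sec:neutral} and~\ref{sec:qo} carry out
the first two steps in a finite-dimensional model.
Section~\ref{sec:realization} transfers that model to the PDE,
Section~\ref{sec:main} proves the main theorems, and
Section~\ref{sec:discussion} discusses their scope.

\section{Problem setting}
\label{sec:setting}

\subsection{Coercive diffusion problems and archives}

Let \(\Omega=(0,1)^d\), \(d\ge2\), and write \(\|v\|_1:=\|\nabla v\|_{L^2}\)
on \(H_0^1(\Omega)\). Let \(\Mcal\) be a nonempty set of real \(d\times d\)
matrices such that, for some \(0<\alpha\le\beta\),
\[
\xi\cdot A\xi\ge\alpha|\xi|^2,
\qquad
|A\xi|\le\beta|\xi|,
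\qquad
A\in\Mcal,\ \xi\in\R^d .
\]
A \emph{coefficient} is a Borel map \(A:\Omega\to\Mcal\), defined at every
point. Given \(f\in L^2(\Omega)\), the solution \(u^\ast\in H_0^1(\Omega)\)
satisfies \(a(u^\ast,v)=\ell(v)\) for all \(v\in H_0^1(\Omega)\), where
\[
a(u,v):=\int_\Omega A\nabla u\cdot\nabla v,
\qquad
\ell(v):=\int_\Omega fv .
\]
A \emph{checkpoint} is a function \(u\in H_0^1(\Omega)\) with
\(|\nabla u|\le1\) almost everywhere. Any other fixed bound reduces to this one
by scaling. An \emph{archive} is a list \(u_1,\dots,u_N\) of checkpoints, with
errors \(E_k=\|u_k-u^\ast\|_1\). Whether a finite factor exists is unaffected
if \(\|v\|_1\) is replaced by the energy norm \(a(v,v)^{1/2}\).

\subsection{Losses and oracle factors}

\begin{definition}[Loss]
\label{def:loss}
A \emph{loss with budget \(q\)} is a randomized procedure that receives one
checkpoint \(u\), evaluates \(A\) at no more than \(q\) points, and returns a
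real number \(\Lcal(u)\). It knows \(u\), \(f\) and \(\Mcal\) completely and
may perform any measurable computation. Each point may depend on \(u\), on the
random seed and on the earlier answers. The seed may contain a part shared by
all checkpoints and a part drawn independently for each. The selected index
\(s\) is the first minimizer of \(k\mapsto\Lcal(u_k)\).
\end{definition}

The definition covers sampled Ritz energies, discrete dual residual norms,
Riesz monitors assembled by quadrature, and adversarial or flux-reconstruction
estimators. Their meshes, test functions and quadrature rules may be adapted to
the checkpoint, provided that the budget is respected. Losses that also use
derivatives of \(A\) are treated in Corollary~\ref{cor:smooth}.

\begin{definition}[Oracle factor]
Losses \emph{attain the factor \(C\) on \(\Mcal\)} if, for all \(f\), \(N\) and
\(\varepsilon,\delta>0\), there is a loss with finite budget for which
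\eqref{eq:oracle} holds with probability at least \(1-\delta\), for every
coefficient and every archive of size \(N\).
\end{definition}

\section{Selection by Ritz values and by comparisons}
\label{sec:positive}

The two results of this section use standard arguments. In both,
\(x_1,\dots,x_q\) are independent uniform points of \(\Omega\), and
\[
\widehat a(u,v):=\frac1q\sum_{i=1}^qA(x_i)\nabla u(x_i)\cdot\nabla v(x_i).
\]

\begin{proposition}[Sampled Ritz loss]
\label{prop:ritz}
If \(a\) is symmetric on \(H_0^1(\Omega)\) for every coefficient, then losses
attain the factor \(\sqrt{\beta/\alpha}\) on \(\Mcal\).
\end{proposition}

\begin{proof}
Let \(J(u)=\frac12a(u,u)-\ell(u)\) and
\(\Lcal(u)=\frac12\widehat a(u,u)-\ell(u)\). The sampled terms lie in
\([0,\beta]\). By Hoeffding's inequality, a budget depending only on
\(\alpha,\beta,N,\varepsilon,\delta\) gives
\(\max_k|\Lcal(u_k)-J(u_k)|\le\alpha\varepsilon^2/4\) with probability at least
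\(1-\delta\). Then \eqref{eq:ritz} yields
\(\alpha E_s^2\le\beta E_\ast^2+\alpha\varepsilon^2\).
\end{proof}

The next rule adapts minimum-distance selection from density
estimation~\cite{Yatracos,Mahalanabis}. For pairs with
\(\|u_k-u_j\|_1\ge\varepsilon\), put \(v_{kj}=(u_k-u_j)/\|u_k-u_j\|_1\), and
define
\[
\rho_k:=\max_j\bigl|\widehat a(u_k,v_{kj})-\ell(v_{kj})\bigr|,
\]
an empty maximum being zero. This is not a loss, because \(\rho_k\) depends on
the other checkpoints.

\begin{proposition}[Selection by comparisons]
\label{prop:comparison}
Let \(q\ge14(\beta/\alpha)^2\varepsilon^{-2}\log(2N^2/\delta)\). For every
coefficient and archive, with probability at least \(1-\delta\), every
minimizer \(s\) of \(\rho_k\) satisfies
\[
E_s\le(1+2\beta/\alpha)E_\ast+\varepsilon .
\]
\end{proposition}

\begin{proof}
The function \(A\nabla u_k\cdot\nabla v_{kj}\) has mean square at most
\(\beta^2\) and modulus at most \(2\beta/\varepsilon\). By Bernstein's
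inequality and a union bound, all the errors
\(|(\widehat a-a)(u_k,v_{kj})|\) are at most \(\alpha\varepsilon/2\) with the
stated probability. Let \(E_o=E_\ast\). Then
\(\rho_s\le\rho_o\le\beta E_\ast+\alpha\varepsilon/2\). Either
\(\|u_s-u_o\|_1<\varepsilon\), or
\[
\alpha\|u_s-u_o\|_1
\le a(u_s-u^\ast,v_{so})-a(u_o-u^\ast,v_{so})
\le2\beta E_\ast+\alpha\varepsilon .
\]
In both cases the triangle inequality gives the claim.
\end{proof}

\section{Laminate Galerkin problems and neutral refinement}
\label{sec:neutral}

This section constructs an enlargement of a Galerkin space that changes the
solution and preserves the effective matrix. All objects in it are
finite-dimensional.

\subsection{Laminate trees}

A \emph{laminate tree} is a finite rooted binary tree. Each internal node
\(\nu\) carries a fraction \(\theta_\nu\in(0,1)\) and a unit vector \(n_\nu\).
Each leaf carries a coercive matrix \(A\) and a load vector \(g\). Descending
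from the root, and taking the first child of \(\nu\) with probability
\(\theta_\nu\), defines a probability on the leaves. We write \(\E\) for its
expectation and \(\|\xi\|^2=\E|\xi|^2\).

Let \(h_\nu\) equal \(1-\theta_\nu\) on the leaves under the first child of
\(\nu\), equal \(-\theta_\n u\) on those under the second child, and vanish
elsewhere. Together with the constant function, the \(h_\nu\) form an
orthogonal basis.

An \emph{active set} \(W\) is a set of internal nodes that contains the
ancestors of each of its members. Its \emph{Galerkin field} with mean gradient
\(e\) is the unique field such that
\begin{equation}
\xi=e+\sum_{\nu\in W}c_\nu h_\nu n_\nu,
\qquad
\E\bigl[h_\nu n_\nu\cdot(A\xi-g)\bigr]=0\quad(\nu\in W).
\label{eq:galerkin}
\end{equation}
The \emph{mean flux} is \(\E[A\xi-g]\). For zero load it equals \(Be\), where
the \emph{effective matrix} \(B\) is coercive because
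\(e\cdot Be=\E[\xi\cdot A\xi]\).

Let \(\tilde\xi\) be the adjoint field, defined with the matrices \(A^\top\),
zero load and mean gradient \(\tilde e\). Testing each of the two problems with
the fluctuation of the other shows that the adjoint effective matrix is
\(B^\top\), and that
\begin{align}
\tilde e\cdot\E[A\xi-g]&=\tilde e\cdot Be-\E[\tilde\xi\cdot g],
\label{eq:load}\\
\tilde e\cdot(B'-B)e&=\E\bigl[\tilde\xi\cdot(A'-A)\xi'\bigr].
\label{eq:perturbation}
\end{align}
In \eqref{eq:perturbation}, \(B'\) and \(\xi'\) belong to other leaf matrices
\(A'\) and zero load.

The restriction of \(\xi\) to a subtree is the Galerkin field of that subtree
for its own mean gradient. The remaining equations see the subtree only through
its mean flux. In particular, consider an active node with fraction \(\theta\),
direction \(n\), mean gradient \(e\) and zero load. Let its children have
effective matrices \(B_1,B_2\), and put \(H=B_1-B_2\) and
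\(b=n\cdot((1-\theta)B_1+\theta B_2)n\). The coefficient and the effective
matrix at this node are
\begin{equation}
c=-\frac{n\cdot He}{b},
\qquad
B=\theta B_1+(1-\theta)B_2-\frac{\theta(1-\theta)}{b}\,Hnn^\top H .
\label{eq:lamination}
\end{equation}
The children have mean gradients \(e+(1-\theta)cn\) and \(e-\theta cn\). These
are invertible linear functions of \(e\), with determinants \(n\cdot B_2n/b\)
and \(n\cdot B_1n/b\).

\subsection{Responses of nested thin layers}

For the rest of this section, \(A_0,A_1\) are coercive \(2\times2\) matrices
and \(D:=A_1-A_0\) is not symmetric. Write
\[
A_t:=A_0+tD,
\qquad
\Gamma_n(B):=\frac{nn^\top}{n\cdot Bn}.
\]
A \emph{chain from} \(t_0\in(0,1)\) is a finite, possibly empty, sequence of
steps \((t_1,n_1),\dots,(t_r,n_r)\), with \(t_j\in(0,1)\) and \(|n_j|=1\). Put
\(F_j=(t_j-t_{j-1})\Gamma_{n_j}(A_{t_j})\) and
\[
T=(I-F_rD)\cdots(I-F_1D),
\qquad
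\widetilde T=(I-F_rD^\top)\cdots(I-F_1D^\top).
\]
By \eqref{eq:lamination} with \(\theta\to0\), these matrices carry the primal
and adjoint gradients through nested thin layers of
\(A_{t_1},\dots,A_{t_r}\). A \emph{response} of the chain is a matrix
\[
M=\widetilde T^\top Dnn^\top DT,
\qquad |n|=1 .
\]
For symmetric \(D\), all responses would be positive semidefinite. The next
lemma is the only step that uses nonsymmetry.

\begin{lemma}[Positive spanning by responses]
\label{lem:cone}
Let \(\Ecal=\R^{2\times2}\) if \(D\) is invertible, and \(\Ecal=\R D\)
otherwise. There are finitely many nonzero responses of chains from \(1/2\)
whose nonnegative combinations are exactly \(\Ecal\).
\end{lemma}

\begin{proof}
If \(D=xy^\top\) has rank one, then \(x\) and \(y\) are linearly independent.
The responses \((x\cdot n)(y\cdot n)D\) of the empty chain therefore include
both positive and negative multiples of \(D\).

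Let \(D\) be invertible. A proper convex cone in \(\R^{2\times2}\) lies in a
closed half-space. It thus suffices to show that a matrix \(Z\) with
\(\tr(ZM)\ge0\) for all responses is zero. Finitely many responses will then
generate a basis and its negative.

Put \(P_j=I-DF_j\). Since \(DT=P_r\cdots P_1D\) and
\(\widetilde T^\top=P_1\cdots P_r\), the matrix \(U=DZ\) satisfies
\begin{equation}
n\cdot\bigl(P_r\cdots P_1\,U\,P_1\cdots P_r\bigr)Dn\ge0
\label{eq:dualcone}
\end{equation}
for every \(n\) and every chain from \(1/2\). Let \(\Ucal_t\) be the set of all
\(U\) that satisfy \eqref{eq:dualcone} for every \(n\) and every chain from
\(t\). It is a closed cone. If \(P\) belongs to a single step from \(t\) to
\(t'\), then \(U\mapsto PUP\) maps \(\Ucal_t\) into \(\Ucal_{t'}\). We prove
that \(\Ucal_t=\{0\}\) for all \(t\in(0,1)\).

\emph{Step 1: an invariant flow.}
Let \(G=\Gamma_n(A_t)-\Gamma_{n'}(A_t)\). For the chain \((t-\tau,n),(t,n')\)
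from \(t\), both \(P_2P_1\) and \(P_1P_2\) equal \(I+\tau DG+O(\tau^2)\).
Repeat this chain \(k\) times with \(\tau=s/k\), and let \(k\to\infty\). This
gives
\begin{equation}
e^{sDG}Ue^{sDG}\in\Ucal_t,
\qquad U\in\Ucal_t,\ s\in\R .
\label{eq:flow}
\end{equation}
Let \(S\) be the symmetric part of \(A_t\). Choose an orthonormal basis
\(v,v'\) that diagonalizes the symmetric part of \(S^{-1/2}DS^{-1/2}\), and take
\(n,n'\) parallel to \(S^{-1/2}v,S^{-1/2}v'\). Then \(G\) is invertible and
\(DG\) is similar to
\[
\begin{pmatrix}a_1&-b\\ b&a_2\end{pmatrix}
\begin{pmatrix}1&0\\0&-1\end{pmatrix}
=
\begin{pmatrix}a_1&b\\ b&-a_2\end{pmatrix},
\qquad b\ne0 .
\]
Hence \(DG\) has two distinct, real, nonzero eigenvalues.

\emph{Step 2: every \(U\in\Ucal_t\) has trace zero.}
Let \(\Pi=xy^\top\) be the spectral projection of \(DG\) for an eigenvalue
\(\lambda\), so that \(DGx=\lambda x\) and \(GD^\top y=\lambda y\). Multiply
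\eqref{eq:flow} by \(e^{-2s\lambda}\), and let \(s\to+\infty\) for the larger
eigenvalue or \(s\to-\infty\) for the smaller. We obtain
\(\Pi U\Pi=\tr(\Pi U)\,\Pi\in\Ucal_t\). The empty chain then gives
\[
\tr(\Pi U)\,(n\cdot x)(n\cdot D^\top y)\ge0
\qquad\text{for all }n .
\]
The vectors \(x\) and \(D^\top y\) are linearly independent. Indeed,
\(D^\top y=cx\) would imply \(cGx=\lambda y\), and applying \(D\) would give
\(Dy=cx=D^\top y\). This is impossible, because \(D-D^\top\) is a nonzero
antisymmetric \(2\times2\) matrix and hence invertible. Therefore
\(\tr(\Pi U)=0\). Summing over both projections gives \(\tr U=0\).

\emph{Step 3: conclusion.}
Take one step from \(t\) to a nearby \(t'\ne t\) in an arbitrary direction
\(n\), and write \(P=I-DF\). Since \(DF\) has rank one, Step~2 applied at \(t\)
and at \(t'\) yields
\[
0=\tr(PUP)=-\bigl(2-\tr(DF)\bigr)\tr(UDF).
\]
Thus \(n\cdot UDn=0\) for all \(n\). This means \(UD=cR_\perp\), where
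\(R_\perp\) is the rotation through a right angle. Finally,
\(0=\tr U=c\tr(R_\perp D^{-1})\). The last trace is nonzero because \(D^{-1}\)
is not symmetric, so \(U=0\).
\end{proof}

\subsection{A refinement that preserves the effective matrix}

\begin{lemma}[Neutral refinement]
\label{lem:neutral}
There are a laminate tree with leaf matrices in \(\{A_t:0<t<1\}\), active sets
\(W^-\subset W^+\), a coercive matrix \(B\), and nonzero vectors \(w,\lambda\)
with the following properties.
\begin{enumerate}
\item[(a)] For mean gradient \(e\), the mean flux is \(Be\) on \(W^-\) and
\(Be-w\) on \(W^+\).
\item[(b)] At some node of \(W^+\setminus W^-\), the Galerkin field of \(W^+\)
has coefficient \(\lambda\cdot e+\lambda_0\), with \(\lambda_0\) independent of
\(e\).
\item[(c)] The load is constant below every node outside \(W^-\).
\end{enumerate}
\end{lemma}

\begin{proof}
Take responses \(M_1,\dots,M_p\) from Lemma~\ref{lem:cone}, and let \(n^i\) be
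the unit vector in the definition of \(M_i\). Since \(M_i\ne0\), both \(Dn^i\)
and \(D^\top n^i\) are nonzero. Append to the \(i\)th chain one step that leaves
\(t\) unchanged and whose direction is not orthogonal to \(D^\top n^i\). This
does not change \(M_i\).

\emph{Step 1: the coarse tree.}
For each chain, form a path of nodes with directions \(n_1,\dots,n_r\) and a
common fraction \(\theta\). The second child of the \(j\)th node is a leaf with
matrix \(A_{t_{j-1}}\). Its first child is the next node or, for \(j=r\), a
\emph{marked leaf} with matrix \(A_{t_r}\). Join the \(p\) trees by substituting
the root of the \((i+1)\)th for the second child of the root of the \(i\)th.
Let \(W^-\) consist of all internal nodes, and let \(A^i\) be the matrix at the
\(i\)th marked leaf.

Let \(\theta\to0\) in \eqref{eq:lamination}. The effective matrix at the
\(j\)th node of a path tends to \(A_{t_{j-1}}\). The map from its mean gradient
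to that of its second child tends to \(I\), and the map to its first child
tends to \(I-F_jD\). Hence the maps from the root to a marked leaf tend to
\(T\) for the primal field, and likewise to \(\widetilde T\) for the adjoint
field.

\emph{Step 2: cancellation.}
For \(s\in\R^p\) near zero, let \(\Phi(s)\) be the effective matrix obtained on
replacing each \(A^i\) by
\begin{equation}
A^i-s_i\,D\,\Gamma_{n^i}(A^i)\,D .
\label{eq:split}
\end{equation}
The map \(\Phi-\Phi(0)\) is smooth and takes values in \(\Ecal\). When \(D\)
has rank one, this holds because \eqref{eq:lamination} preserves the line
\(A_0+\R D\). By \eqref{eq:perturbation}, \(\partial_i\Phi(0)\) is a negative
multiple of a matrix that tends to \(M_i\) as \(\theta\to0\).

Positive spanning of \(\Ecal\) is stable under small perturbations within
\(\Ecal\). We may therefore fix \(\theta\) so that the derivatives
\(\partial_i\Phi(0)\) positively span \(\Ecal\). The differential of \(\Phi\)
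at zero is then onto \(\Ecal\), and its kernel contains a vector with strictly
positive entries. By the implicit function theorem, the level set
\(\{\Phi=\Phi(0)\}\) contains a curve through zero tangent to that vector.
Hence there are arbitrarily small \(s\) with all \(s_i>0\) and
\(\Phi(s)=\Phi(0)=:B\).

Fix such an \(s\). Turn the \(i\)th marked leaf into a node with fraction
\(1/2\) and direction \(n^i\), whose children are leaves with matrices
\(A^i\pm\sqrt{s_i}\,D\). This node has effective matrix \(A^i\) when inactive
and \eqref{eq:split} when active. Let \(W^+\) consist of \(W^-\) and these
\(p\) nodes. Both active sets have effective matrix \(B\).

\emph{Step 3: the load.}
Let \(\mu\) be the parent of the \(p\)th new node, and put \(g=h_\mu n_\mu\).
Property (c) holds. On \(W^-\), both children of \(\mu\) have effective matrix
\(A^p\), so the adjoint coefficient \(\tilde c_\mu\) vanishes. On \(W^+\),
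\eqref{eq:lamination} shows that \(\tilde c_\mu\) is a nonzero multiple of
\[
(n_\mu\cdot D^\top n^p)\,(Dn^p\cdot\tilde e_\mu),
\]
where \(\tilde e_\mu\) is the mean adjoint gradient at \(\mu\). Since
\(\tilde e_\mu\) is an invertible function of \(\tilde e\), this is a nonzero
linear form in \(\tilde e\). As
\(\E[\tilde\xi\cdot g]=\tilde c_\mu\E h_\mu^2\), identity \eqref{eq:load}
gives (a) with \(w\ne0\).

For zero load, the primal coefficient at the \(p\)th new node is a nonzero
multiple of \(D^\top n^p\cdot e'\), where the mean gradient \(e'\) at that node
is an invertible function of \(e\). The load adds a constant. This proves (b).
\end{proof}

\section{Failure of quasi-orthogonality}
\label{sec:qo}

For symmetric matrices, the increments of nested Galerkin fields are orthogonal
in the energy inner product, so that
\(\sum_j\|\xi_j-\xi_{j-1}\|^2\le(\beta/\alpha)\|\xi_{m-1}-\xi_0\|^2\). Neutral
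refinements allow us to violate every bound of this form.

\begin{proposition}[Unbounded Galerkin increments]
\label{prop:qo}
Let \(A_0,A_1\) be coercive \(d\times d\) matrices with \(A_1-A_0\) not
symmetric, and let \(K>0\). There are a laminate tree with leaf matrices in
\(\{A_0,A_1\}\) and active sets \(W_0\subset\dots\subset W_{m-1}\), with
\(m\ge3\), whose Galerkin fields \(\xi_j\) for \(e=0\) all have zero mean flux
and satisfy
\[
\sum_{j=1}^{m-1}\|\xi_j-\xi_{j-1}\|^2>K\,\|\xi_{m-1}-\xi_0\|^2 .
\]
Moreover, the load is constant below every node outside \(W_0\).
\end{proposition}

\begin{proof}
Choose a coordinate plane on which the compression of \(A_1-A_0\) is not
symmetric. All loads and active directions will lie in this plane, so
\eqref{eq:galerkin} involves only the compressed matrices. Apply
Lemma~\ref{lem:neutral} to them, call the resulting tree a \emph{unit}, and
write \(\Gamma_n=\Gamma_n(B)\). The function
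\(n\mapsto\lambda\cdot\Gamma_nw\) vanishes somewhere but not identically. Fix
\(n,n'\) such that
\[
\kappa:=\lambda\cdot(\Gamma_{n'}-\Gamma_n)w\ne0 .
\]

\emph{Step 1: the tree.}
Let \(L\ge2\) be even. Take a complete binary tree with node levels
\(0,\dots,L\) and all fractions \(1/2\). Use direction \(n'\) at levels
\(2,4,\dots,L\) and direction \(n\) at the other levels. Record the choice at
level \(0\) by a sign \(\varsigma\), and the later choices by bits
\(b_1,\dots,b_L\). Attach a unit at each terminal position, multiply its load by
\(\varsigma\), and give it the number \(i=\sum_l2^{L-l}b_l\).

Put \(m=2^L+1\). The set \(W_j\) contains all nodes of the upper tree, the set
\(W^+\) in the units with \(i<j\), and the set \(W^-\) in the other units. By
uniqueness, \(\xi_j\) is odd in \(\varsigma\). The flux \(A\xi_j-g\), computed
with the full \(d\times d\) matrices, is then also odd and has mean zero.
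Testing \eqref{eq:galerkin} with \(\xi_j\) gives \(\|\xi_j\|\le\|g\|/\alpha\),
where \(\alpha\) is a common coercivity constant. This bound does not depend on
\(L\).

\emph{Step 2: the field at a newly refined unit.}
By Lemma~\ref{lem:neutral}(a), a unit with mean gradient \(\bar e\) has
in-plane mean flux \(B\bar e-\varsigma\one_{\{i<j\}}w\). Since \(B\) is the
same for all units, the equations of the upper tree decouple in the basis
\((h_\nu)\). With \(\tau_l=\Prob(i<j\mid b_1,\dots,b_l)\), their solution is
\[
\bar e=\varsigma\Bigl(\tau_0\Gamma_nw
+\sum_{l=1}^L(\tau_l-\tau_{l-1})\Gamma_{n_l}w\Bigr),
\]
where \(n_l\) is the direction at level \(l\). At the two units with \(i=j-1\),
we have \(\tau_L=1\) and \(\tau_{l-1}=(b_l+\tau_l)/2\). Hence, at these units,
\[
\bar e=\varsigma\bigl(\Gamma_nw+Y(i)\,(\Gamma_{n'}-\Gamma_n)w\bigr),
\qquad
Y(i):=\sum_{l=1}^L(-1)^l\tau_l .
\]
The function \(Y\) is affine in the bits of \(i\). For \(k\ge2\), the
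coefficient of \(b_k\) is \(\sum_{l=1}^{k-1}(-1)^l2^{l-k}\), which has modulus
at least \(1/4\). For uniform \(i\), therefore,
\(\operatorname{Var}Y\ge(L-1)/64\).

\emph{Step 3: the increments.}
In the two units with \(i=j-1\), the node from Lemma~\ref{lem:neutral}(b) has
coefficient zero in \(\xi_{j-1}\) and coefficient
\(\varsigma(\kappa Y(i)+\kappa_0)\) in \(\xi_j\), where \(\kappa_0\) is a
constant. Let \(v>0\) be the mean square of its function \(h_\nu\) within a
unit. Orthogonality gives
\[
\sum_{j=1}^{m-1}\|\xi_j-\xi_{j-1}\|^2
\ge v\,2^{-L}\sum_i\bigl(\kappa Y(i)+\kappa_0\bigr)^2
\ge\frac{v\kappa^2(L-1)}{64}.
\]
For large \(L\), this exceeds \(K\|\xi_{m-1}-\xi_0\|^2\).

Finally, split each leaf with matrix \(A_t\) into leaves with matrices
\(A_1,A_0\), weights \(t,1-t\) and unchanged load. The added nodes are never
active, so the Galerkin fields and mean fluxes are unchanged.
\end{proof}

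\section{Realization by two-phase coefficients}
\label{sec:realization}

We now place a laminate tree in a box contained in \(\Omega\). Give each
internal node a scale \(\eta\), and a phase \(\varphi_Q\in[0,1)\) for each
half-open cube \(Q\) of the grid with spacing \(\eta\). The node sends a point
\(x\in Q\) to its first child if
\[
\bigl\{\eta^{-2}\,n_\nu\cdot x+\varphi_Q\bigr\}<\theta_\nu,
\]
where braces denote the fractional part, and to its second child otherwise.
Every point of the box thus descends to a leaf. In this way we regard functions
on the leaves as functions on the box, extended by zero.

\subsection{Approximate gradients and divergence-free fields}

Let \(\Omega_\nu\) be the set of points whose descent passes through \(\nu\),
and put \(H_\nu(y)=\min\bigl((1-\theta_\nu)\{y\},\theta_\nu(1-\{y\})\bigr)\).
On each grid cube \(Q\) whose interior lies in \(\Omega_\nu\), define
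\[
\psi_\nu(x):=\min\Bigl(\eta^2H_\nu\bigl(\eta^{-2}n_\nu\cdot x+\varphi_Q\bigr),
\ \dist(x,\partial Q)\Bigr),
\]
and set \(\psi_\nu=0\) elsewhere. This is a continuous piecewise affine
function in \(H_0^1(\Omega)\) with \(|\nabla\psi_\nu|\le1\). It depends only on
the data of \(\nu\) and its ancestors.

\begin{lemma}[Realization]
\label{lem:realization}
Fix \(\gamma>0\) and a finite set of permitted scales for each ancestor of
\(\nu\). For all sufficiently small scales at \(\nu\), uniformly in all
directions, phases and permitted ancestor scales,
\begin{equation}
\|\nabla\psi_\nu-h_\nu n_\nu\|_{L^2}\le\gamma .
\label{eq:gradient}
\end{equation}
Consequently, for \(\sigma\perp n_\nu\) and \(v\in H_0^1(\Omega)\),
\begin{equation}
\Bigl|\int_\Omega h_\nu\Bigr|\le\gamma,
\qquad
\Bigl|\int_\Omega h_\nu\,\sigma\cdot\nabla v\Bigr|\le\gamma|\sigma|\,\|v\|_1 .
\label{eq:solenoidal}
\end{equation}
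\end{lemma}

\begin{proof}
The boundary of \(\Omega_\nu\) lies in a union of hyperplanes whose number is
bounded in terms of the ancestor scales. The cubes that meet it have total
volume \(O(\eta)\). In every other cube, \(\nabla\psi_\nu=h_\nu n_\nu\) almost
everywhere outside a boundary layer of width \(\eta^2\). Both fields are
bounded by one, which proves \eqref{eq:gradient}. The first bound in
\eqref{eq:solenoidal} follows from \(\int\nabla\psi_\nu=0\). The second holds
because \((\sigma n_\nu^\top-n_\nu\sigma^\top)\nabla\psi_\nu\) is
divergence-free and lies within \(\gamma|\sigma|\) of \(h_\nu\sigma\) in
\(L^2\).
\end{proof}

\subsection{Directions at a random scale}

\begin{lemma}[Hidden direction]
\label{lem:hidden}
Let the scale of a node be uniform on a list of \(\Lambda\) numbers
\(\eta\le\eta_0\) for which the intervals \((\eta^3,\sqrt d\,\eta]\) are
disjoint. Let its phases be independent and uniform. For any fixed set of at
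most \(k\) points, changing the direction of the node changes the joint law of
its choices at those points by at most \(k^2/\Lambda+4k\eta_0\) in total
variation.
\end{lemma}

\begin{proof}
Except with probability \(k^2/\Lambda\), no distance between the points lies in
\((\eta^3,\sqrt d\,\eta]\). Points in the same cube are then within \(\eta^3\)
of each other, and two such points receive different choices with probability
at most \(2\eta\). For either direction, the conditional law is therefore
within \(2k\eta\) of the law that makes one independent choice for each cube.
\end{proof}

\section{Ordering cycles and the nonexistence of reliable losses}
\label{sec:main}

\subsection{Closed walks in dense sets}

We use the following result of H\k{a}z\l{}a, Holenstein and Mossel, their
multi-step same-set hitting theorem~\cite{HHM}.

\begin{quote}
Let \(\Sigma\) be finite, and let \(P\) be a distribution on \(\Sigma^l\) with
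equal marginals that gives positive mass to every constant tuple. Suppose that
no nonconstant function of one entry is almost surely a function of the other
entries; equivalently, the maximal correlation \(\rho(P)\) is less than one.
Read \(R\) independent samples of \(P\) as \(l\) points of \(\Sigma^R\). Then,
for each \(\delta>0\), there is \(c>0\), independent of \(R\), such that every
subset of \(\Sigma^R\) of product measure at least \(\delta\) contains all
\(l\) points with probability at least \(c\).
\end{quote}

For \(z\in\Z_m^R\), call \(z-\one_S\) a \emph{predecessor} of \(z\) if
\(S\subset\{1,\dots,R\}\) and \(|S|\ge R/5\).

\begin{lemma}[Few points beat all their predecessors]
\label{lem:walk}
For \(m\ge3\) and \(\delta>0\) there is \(R\) with the following property. For
every function \(F:\Z_m^R\to\R\), the set \(\Zcal\) of points \(z\) such that
\(F(z)<F(z')\) for all predecessors \(z'\) of \(z\) has density less than
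\(\delta\).
\end{lemma}

\begin{proof}
Define a random closed walk of length \(l=2m\) in \(\Z_m\), with a uniform
starting point. With probability \(1/2\) it is constant. Otherwise it increases
by one on a uniformly chosen set of \(m\) of its \(2m\) steps and stays fixed
on the others. Its marginals are uniform, and all constant walks have positive
mass. For any entry and any \(a\in\Z_m\), there are two possible walks that
differ only in that entry, where they equal \(a\) and \(a+1\). Hence the
theorem above applies.

Suppose that \(\Zcal\) has density at least \(\delta\). Then \(R\) independent
copies of the walk form a closed walk inside \(\Zcal\) with probability at
least \(c\). Each coordinate moves at a given step with probability \(1/4\). For
large \(R\), depending only on \(m\) and \(c\), the probability that some step
moves fewer than \(R/5\) coordinates is less than \(c\). Thus \(\Zcal\)
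contains a closed walk in which each point is a predecessor of the next. The
function \(F\) decreases strictly along this closed walk, which is impossible.
\end{proof}

\subsection{Failure of every loss}

\begin{theorem}[Failure of every loss]
\label{thm:failure}
Let \(d\ge2\), and let \(A_0,A_1\) be coercive matrices such that \(A_1-A_0\)
is not symmetric. For all \(C\ge1\) and \(\delta>0\) there are
\(f\in C_c^\infty(\Omega)\), \(N\) and \(\varepsilon>0\) with the following
property. For every loss with finite budget, there are a coefficient with
values in \(\{A_0,A_1\}\) and an archive \(u_1,\dots,u_N\) of continuous
piecewise affine checkpoints such that
\[
E_k>CE_N+\varepsilon\quad\text{for all }k<N,
\qquad
\Prob\bigl(\Lcal(u_N)<\Lcal(u_k)\text{ for all }k<N\bigr)<\delta .
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:qo} with \(K=5C^2\), and write
\(\xi_j=\sum_{\nu\in W_j}c^j_\nu h_\nu n_\nu\). Scale the load so that
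\(\sum_\nu|c_\nu^j|\le1\) for every \(j\). Put
\[
e_{\rm good}^2:=\frac1m\|\xi_{m-1}-\xi_0\|^2,
\qquad
e_{\rm bad}^2:=\frac1{5m}\sum_{j=1}^{m-1}\|\xi_j-\xi_{j-1}\|^2,
\qquad
\varepsilon:=\frac{e_{\rm bad}-Ce_{\rm good}}2>0 .
\]
Take \(R\) from Lemma~\ref{lem:walk}, with \(\delta/2\) in place of \(\delta\).
Divide \(\Omega\) into \(mR\) equal slabs, indexed by
\((i,r)\in\{1,\dots,R\}\times\Z_m\), and place a separate copy of the tree in
each. Let \(\gamma\in(0,1)\) be small. The constants in \(O(\gamma)\) below
depend only on the tree and on \(R\).

\emph{Step 1: the source and the reference coefficient.}
In every slab, choose deterministic scales and phases for the nodes of \(W_0\),
from the root downwards, so that Lemma~\ref{lem:realization} applies. These
choices determine \(g\) as a function on \(\Omega\). Choose
\(g'\in C_c^\infty(\Omega;\R^d)\) with \(\|g'-g\|_{L^2}\le\gamma\), and set
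\(f=-\dv g'\). Nothing so far depends on the loss.

Now let a loss with budget \(q\) be given. Each remaining node receives a
random scale and random phases as in Lemma~\ref{lem:hidden}, independently of
the other nodes and of the seeds of the loss. The lists are chosen from the
root downwards, with scales so small that Lemma~\ref{lem:realization} applies
to every outcome. Their common parameters \(\Lambda\) and \(\eta_0\) are fixed
in Step~4. Denote the resulting random coefficient by \(A^\sharp\).

\emph{Step 2: the checkpoints.}
For \(z\in\Z_m^R\), the \emph{stage} of slab \((i,r)\) is the representative
\(j\in\{0,\dots,m-1\}\) of \(z_i+r\). On that slab define
\[
U_z:=\sum_{\nu\in W_j}c_\nu^j\psi_\nu .
\]
Then \(U_z\) is a continuous piecewise affine checkpoint. The \emph{archive of
\(z\)} consists of the functions \(U_{z'}\) for all predecessors \(z'\) of
\(z\), followed by \(U_z\). Its size \(N\) depends only on \(R\).

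Put \(j^+=j\) for \(j\ge1\) and \(0^+=m-1\). Consider a slab that has stage
\(j\) for \(z\). Every member of the archive of \(z\) has stage \(j\) or
\(j-1\) modulo \(m\) there, and so depends there only on the nodes of
\(W_{j^+}\). Call the other internal nodes of that slab \emph{hidden for
\(z\)}.

\emph{Step 3: a coefficient for which \(U_z\) is best.}
In a slab of stage \(j\), the flux of \(\xi_{j^+}\) has mean zero. It therefore
has an expansion
\[
A\xi_{j^+}-g=\sum_\nu h_\nu\sigma_\nu
\]
over all internal nodes. By \eqref{eq:galerkin}, \(\sigma_\nu\perp n_\nu\) for
\(\nu\in W_{j^+}\). At each hidden node, replace the direction by a unit vector
orthogonal to \(\sigma_\nu\), which is possible because \(d\ge2\). Call the
resulting coefficient \(A^z\). The source and the archive of \(z\) are
unchanged.

Let \(V_z\) equal \(\sum_{\nu\in W_{j^+}}c_\nu^{j^+}\psi_\nu\) on each slab of
stage \(j\). By \eqref{eq:gradient} and \eqref{eq:solenoidal},
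\[
\Bigl|\int_\Omega(A^z\nabla V_z-g')\cdot\nabla v\Bigr|
\le O(\gamma)\|v\|_1,
\qquad v\in H_0^1(\Omega).
\]
Hence the exact solution \(u^\ast\) for \(A^z\) satisfies
\(\|u^\ast-V_z\|_1=O(\gamma)\).

By the first bound in \eqref{eq:solenoidal}, any fixed function \(\phi\) on the
leaves has integral \(\E\phi/(mR)+O(\gamma)\) over a slab. The functions
\(U_z\) and \(V_z\) differ only on the \(R\) slabs of stage zero. Therefore
\[
\|U_z-u^\ast\|_1^2=e_{\rm good}^2+O(\gamma).
\]
A predecessor \(z'=z-\one_S\) lags by one stage on all \(m\) slabs \((i,r)\)
of each \(i\in S\). Keeping only the slabs of nonzero stage, we obtain
\[
\|U_{z'}-u^\ast\|_1^2
\ge\frac{|S|}{mR}\sum_{j=1}^{m-1}\|\xi_j-\xi_{j-1}\|^2-O(\gamma)
\ge e_{\rm bad}^2-O(\gamma).
\]
Thus \(\gamma\) can be fixed, independently of the loss, so that the first
assertion of the theorem holds for \(A^z\) and the archive of \(z\), for every
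\(z\) and every outcome.

\emph{Step 4: the loss does not distinguish \(A^z\) from \(A^\sharp\).}
Fix \(z\). Condition on the seeds of the loss, and on the scales and phases of
all nodes that are not hidden for \(z\). The archive of \(z\) is then fixed.
Each evaluation of the loss is a binary decision tree of depth at most \(q\).
All possible queries for this archive therefore lie in a fixed set of at most
\(k=N2^q\) points. The answers are determined by the choices that the hidden
nodes make at these points.

The hidden nodes are independent, and only their directions differ between
\(A^z\) and \(A^\sharp\). By Lemma~\ref{lem:hidden}, the joint laws of the
\(N\) scores under the two coefficients differ in total variation by at most
the number of nodes times \(k^2/\Lambda+4k\eta_0\). Choose \(\Lambda\) and
\(\eta_0\) so that this is at most \(\delta/2\).

\emph{Step 5: the cycle.}
Under \(A^\sharp\), evaluate the loss on all checkpoints \(U_z\),
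\(z\in\Z_m^R\), with one shared seed and independent private seeds. Apply
Lemma~\ref{lem:walk} to \(F(z)=\Lcal(U_z)\) for each outcome, and average.
There is a \(z\) for which \(U_z\) scores strictly below the rest of its
archive with probability less than \(\delta/2\). By Step~4, this probability is
less than \(\delta\) under \(A^z\). Fubini's theorem provides one outcome of
the scales and phases for which the probability over the seeds alone is less
than \(\delta\). This outcome gives the required coefficient and archive.
\end{proof}

\begin{remark}[Two checkpoints]
\label{rem:two}
For \(R=1\), the archive has two members and the set \(\Zcal\) obviously has
density at most \(1-1/m\). The same proof then shows that every loss fails with
probability at least \(1/(2m)\), whatever its budget. This weaker statement
does not use~\cite{HHM}, and it suffices for the next theorem.
\end{remark}

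\subsection{Characterization and smooth data}

\begin{theorem}[Converse to the Dirichlet principle]
\label{thm:characterization}
For every class \(\Mcal\) as in Section~\ref{sec:setting}, the following are
equivalent:
\begin{enumerate}
\item[(i)] losses attain some finite factor on \(\Mcal\);
\item[(ii)] all matrices in \(\Mcal\) have the same antisymmetric part;
\item[(iii)] the form \(a\) is symmetric on \(H_0^1(\Omega)\) for every
coefficient.
\end{enumerate}
\end{theorem}

\begin{proof}
A constant antisymmetric matrix contributes nothing to \(a\) on
\(H_0^1(\Omega)\), so (ii) implies (iii). Proposition~\ref{prop:ritz} shows
that (iii) implies (i). If (ii) fails, Theorem~\ref{thm:failure} applies to two
matrices of \(\Mcal\), and (i) fails.
\end{proof}

The checkpoints in Theorem~\ref{thm:failure} are ReLU networks, as is every
continuous function with finitely many affine pieces~\cite{Arora}. Neither
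their kinks nor the jumps of the coefficient are responsible for the failure.

\begin{corollary}[Smooth data and derivative queries]
\label{cor:smooth}
Allow each query to return \(A\) and all its derivatives. The conclusion of
Theorem~\ref{thm:failure} then holds with checkpoints in \(C_c^\infty(\Omega)\)
and a coefficient \(A_0+\chi\,(A_1-A_0)\), where
\(\chi\in C^\infty(\overline\Omega;[0,1])\).
\end{corollary}

\begin{proof}
After scaling, we may assume that the checkpoints in Theorem~\ref{thm:failure}
satisfy \(|\nabla u|\le1/2\). Fix a sequence of checkpoints in
\(C_c^\infty(\Omega)\) whose \(H_0^1\)-closure contains all such functions.
Given a loss with derivative queries, define an auxiliary loss as follows. It
replaces \(u\) by the first member of the sequence within distance
\(\varepsilon/(4C)\). It then runs the given loss, reporting every derivative
of \(A\) as zero. Apply Theorem~\ref{thm:failure} to the auxiliary loss. The
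smooth replacements of the resulting checkpoints satisfy
\(E_k>CE_N+\varepsilon/2\).

Let \(\mu\) be the sum of Lebesgue measure and the expected counting measure of
the queries made on this instance. By inner regularity, there are compact sets
\(K_0\subset\{A=A_0\}\) and \(K_1\subset\{A=A_1\}\) such that
\(\mu(\Omega\setminus(K_0\cup K_1))\) is arbitrarily small. Take a smooth
\(\chi\) that equals \(0\) near \(K_0\) and \(1\) near \(K_1\), and put
\(A'=A_0+\chi(A_1-A_0)\). With probability arbitrarily close to one, the given
loss receives the same answers under \(A'\) as in the auxiliary run. The exact
solution changes by at most \(\alpha^{-1}\|(A'-A)\nabla u^\ast\|_{L^2}\), which
is also arbitrarily small. Both strict inequalities therefore persist.
\end{proof}

In particular, the obstruction applies to strong residual losses. For \(d=2\),
\(A_0=I\) and \(A_1=I+\kappa R_\perp\), the corollary concerns
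\[
-\Delta u+b\cdot\nabla u=f,
\qquad
b=\kappa R_\perp\nabla\chi,
\]
and it holds for every \(\kappa>0\), however small.

\section{Discussion and outlook}
\label{sec:discussion}

Checkpoint selection for a nonsymmetric problem is possible at Monte Carlo
cost, but it cannot be carried out by ordering the checkpoints one at a time.
Any rule of bounded sampling cost with a uniform oracle inequality must let the
assessment of a checkpoint depend on its competitors. The proof shows what they
contribute: their differences are test functions that expose the fine
structure on which the checkpoints disagree. In the symmetric case, identity
\eqref{eq:ritz} makes the resulting comparisons differences of a single
function. Theorem~\ref{thm:characterization} shows that nothing replaces this
identity otherwise, even up to an arbitrary constant.

The result is a worst-case statement about budgets that are independent of the
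length scales of the coefficient and the checkpoints. This is the guarantee
that the sampled Ritz energy provides for symmetric problems. The result does
not conflict with convergence under refinement for a fixed problem and archive,
as in~\cite{Bounja}, since a procedure that resolves the coefficient can
approximate \(u^\ast\) itself. Nor does it apply to archives of
potential--flux pairs judged by their joint error, the setting of first-order
least-squares losses. We have made no attempt to optimize \(N\),
\(\varepsilon\) or the scales in the construction.

Three questions remain open. The best checkpoint in Theorem~\ref{thm:failure}
has a small positive error, and we do not know whether every loss can be made
to overlook the exact solution itself. It would also be useful to determine how
fast the budget of a reliable loss must grow with the complexity of the
checkpoint. Finally, for nonlinear monotone equations, the natural conjecture
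is that reliable losses exist only when the operator has a potential.

\end{document}
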